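# Limits of Non-Coercive Variational Problems on Lie Groups

Claude

*Autonomous unpublished manuscript*

We study sequences of Lagrange problems for the nonlinear system $\dot x=xu$ on a connected Lie group $G$. The Lagrangians are non-negative, possibly non-convex and extended-valued, and subject to no coercivity or growth condition. Suppose that their logarithms are equi-continuous in the state, that the costs of rest are bounded, and that nearly optimal trajectories do not escape to infinity, which is automatic on a compact group. We prove that along a subsequence the value functions on all subintervals Γ-converge to the closed value functions of one limit problem of the same type, in a changed time. For non-negative Lagrangians independent of the state, with no further assumption, the class of closed value functions is stable under Γ-convergence if and only if $G$ is compact or abelian. On a compact group this class consists exactly of the functions that are infinitely divisible with respect to inf-convolution.

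## 1 Introduction.

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$. This paper is about the problems

$$\text{minimize}\quad \int_s^t L(r,x(r),u(r))\,dr\quad\text{s.t.}\quad \dot x=xu,\quad x(s)=a,\quad x(t)=b, \tag{1}$$

where the *Lagrangian* $L:[0,1]\times G\times\mathfrak g\to[0,\infty]$ is a Borel function. Infinite values of $L$ describe constraints on the control. Thus (1) covers sub-Riemannian and sub-Finsler problems on groups, attitude control, the steering of finite quantum systems and the equilibrium of rods.

Given a sequence of such problems which is not equi-coercive, is there a limit problem that governs the values and the solutions? Freddi and Ioffe [8] raised this question, pointing out that the limit functional need not be the usual Γ-limit. They treated it for $G=\mathbb R^N$ and $L=f(t,u)$ (see also [9]), after the equi-coercive case had been studied in [3, 5]. In that setting the value functions are convex, their Fenchel conjugates are additive in the time interval, and the limit integrand is obtained by differentiating a measure. None of this is available when the dynamics is nonlinear or the cost depends on the state in a non-convex way.

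The results we know for nonlinear dynamics are of two kinds. Those of the first kind assume that the data converge. Kraaij [10] derives Γ-convergence on path spaces from equi-coercivity and convergence of the Hamiltonians. Antonelli, Le Donne and Nicolussi Golo [1, Theorem 1.6] prove convergence of left-invariant sub-Finsler distances when the subspaces and the norms converge and the limit subspace is bracket generating. Those of the second kind represent a single autonomous object by a Lagrangian. Such are Rådström's theorem on one-parameter semigroups of compact subsets of a Lie group [12] and Berestovskii's theorem on homogeneous intrinsic metrics [2].

For general sequences the limit cannot be found by working in the vector space $\mathfrak g$.

**Example 1** Let $G=SO(3)$ and $\mathfrak g=\mathbb R^3$. Take unit vectors $p,p_n$ in a fixed plane $\Pi$, making the angle $1/(2n)$. Divide $[0,1]$ into $2n+1$ equal intervals. Let $f_n(t,\cdot)$ be the indicator function of $\mathbb Rp$ on the odd intervals and of $\mathbb Rp_n$ on the even ones.

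Admissible controls that are bounded in $L^1$ have weak* limits with values in $\mathbb Rp$. On the other hand, for the linear dynamics $\dot x=u$ the reachable set is $\Pi$. This suggests two limit constraints, $u\in\mathbb Rp$ and $u\in\Pi$. On $SO(3)$ the first yields only the rotations about $p$, and the second yields the whole group.

Both are wrong. Three successive rotations about $p,p_n,p$ produce exactly the $y$ with $\angle(yp,p)\le1/n$ (cf. [11]). Hence the reachable set of the $n$-th problem is $\{y:\angle(yp,p)\le1\}$. The correct limit constraint is $|u\times p|\le1$. It is not a cone, and it allows directions outside $\Pi$.

We prove the following.

(a) Suppose that the dependence on the state is equi-continuous in a multiplicative sense, that the costs of rest are bounded, and that nearly optimal trajectories do not escape to infinity. Then a subsequence has a limit problem, again of the form (1) after a change of time. The value functions converge on every subinterval, and the liminf and limsup inequalities both hold (Theorem 1).

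(b) For state-independent Lagrangians we find all groups on which every Γ-limit of value functions is the closure of a value function. They are the compact groups and the abelian groups (Theorem 2). The property therefore holds for $SO(3)$ and for $\mathbb R$, and fails for $SO(3)\times\mathbb R$.

(c) On a compact group these value functions are characterized by infinite divisibility, which takes the place of convexity (Theorem 3).

In the proof of (a), the linear functions of Fenchel duality are replaced by subsolutions of the Hamilton–Jacobi equation, smoothed by left translations. A suitable clock makes countably many of them equi-Lipschitz, and their limits define the Lagrangian. The trajectories may have unbounded lengths, but they converge modulo a closed subgroup that varies with time. The main step, Lemma 1, recovers true trajectories from such limits by induction on the dimension of the subgroup.

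Subsolutions as dual variables [14] and changes of time for impulsive controls [4] are classical devices. The change of frame in Section 3 is the counterpart of the centering used for processes with independent increments on Lie groups [7]. No result of [8] is used.

## 2 Statements of the main results.

We fix a Euclidean norm on $\mathfrak g$ and use the following notation:

$\mathbf 1$ – the unit of $G$;

$d$ – the right-invariant Riemannian distance, and $|g|=d(g,\mathbf 1)$, so that $d(gx,x)=|g|=|g^{-1}|$ and $|gg'|\le|g|+|g'|$;

$D_uw(x)$ – the derivative of $\lambda\mapsto w(xe^{\lambda u})$ at $\lambda=0$;

$\overline F$ – the lower closure of a function $F$, and $\operatorname{dom}F=\{F<\infty\}$.

A *trajectory* is an absolutely continuous curve $x$ in $G$, and $u=x^{-1}\dot x$ is its *control*. Its *cost* $I_L(x)$ is the integral in (1) over its interval of definition. The value of (1) is denoted by $V_L(s,t;a,b)$. Closures and Γ-limits of value functions are taken in $(a,b)$. For a sequence $(L_n)$ we write $I_n$ and $V_n$.

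Let $\kappa:[0,\infty)\to[1,\infty)$ be continuous and non-decreasing, with $\kappa(0)=1$ and $\kappa(r+r')\le\kappa(r)\kappa(r')$. Denote by $\mathcal L_\kappa$ the class of Lagrangians such that

$$L(t,gx,u)\le\kappa(|g|)\,L(t,x,u)\qquad\text{for all }t,g,x,u. \tag{2}$$

For $\kappa\equiv1$ these are all the Lagrangians $f(t,u)$ independent of the state. For $\kappa(r)=e^{Kr}$ the class contains every $f(t,u)+\ell(t,x)$ with $f\ge0$ arbitrary and $\ell\ge1$ $K$-Lipschitz in $x$.

Theorem 1 uses three assumptions.

($\mathbf A_1$) *All $L_n$ belong to the same class $\mathcal L_\kappa$.*

($\mathbf A_2$) *$\sup_n\int_0^1L_n(t,\mathbf 1,0)\,dt<\infty$.*

($\mathbf A_3$) *For every compact $Q\subset G$ and all $c,\varepsilon>0$ there is a compact $Q'$ with the following property. If $a,b\in Q$ and $V_n(s,t;a,b)\le c$ for some $n$ and $s<t$, then this value is attained up to $\varepsilon$ by a trajectory lying in $Q'$.*

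**Remark 1** Assumption ($\mathbf A_3$) is void if $G$ is compact. On any group it follows from $L_n\ge r|u|-\rho_n(t)$, with $r>0$ and $(\rho_n)$ bounded in $L^1$. On the group of rigid motions such a bound is needed only for the translational part of $u$. It thus holds for inextensible rods with arbitrarily degenerate bending and twisting energies. In ($\mathbf A_2$), any sequence of trajectories of bounded cost can be brought to rest by the change of frame (4) below.

**Theorem 1** *Assume* ($\mathbf A_1$)–($\mathbf A_3$). *Then there are a subsequence $(n_j)$, a strictly increasing function $\tau:[0,1]\to[0,1]$ with $\tau(0)=0$, $\tau(1)=1$, and a Lagrangian $L\in\mathcal L_\kappa$, lower semi-continuous in $(x,u)$ and convex in $u$, such that*

*(a) for all $0\le s<t\le1$, the functions $V_{n_j}(s,t;\cdot,\cdot)$ Γ-converge to $\overline V_L(\tau(s),\tau(t);\cdot,\cdot)$.*

*Moreover, let $T\subset[0,1]$ be any countable set containing $0$ and $1$, let $\xi:T\to G$, and set*

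$$J(\xi)=\inf\Big\{\liminf_{i\to\infty}I_L(y_i):\ y_i(\tau(t))\to\xi(t)\ \text{ for all }t\in T\Big\}.$$

*Then*

*(b) $\liminf_jI_{n_j}(x_j)\ge J(\xi)$ whenever the trajectories $x_j$ converge to $\xi$ pointwise on $T$;*

*(c) there are trajectories $x_j$ converging to $\xi$ pointwise on $T$ with $\limsup_jI_{n_j}(x_j)\le J(\xi)$.*

**Remark 2** Let $G$ be compact, and add a continuous cost of the end points to all the functionals. As $G^T$ is compact, (b) and (c) imply that the infima converge. They also imply that every cluster point in $G^T$ of asymptotically optimal trajectories is the limit of $y_i\circ\tau$, for some minimizing sequence $(y_i)$ of the limit problem.

**Remark 3** The pair $(\tau,L)$ is not unique, and we do not claim that the infimum in the limit problem is attained. The change of time cannot be dropped. On $\mathbb R$, for instance, impose $0\le u\le n$ on $[0,1/n]$ and $u=0$ afterwards. In the limit all motion takes place at $t=0$.

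For a Lagrangian $f(t,u)$ put $V_f(y)=V_f(0,1;\mathbf 1,y)$. Let $\mathcal V(G)$ be the set of all functions $\overline V_f$.

**Theorem 2** *(a) If $G$ is compact, then for every $\kappa$ the set $\{\overline V_L(0,1;\cdot,\cdot):L\in\mathcal L_\kappa\}$ is sequentially compact with respect to Γ-convergence.*

*(b) The class $\mathcal V(G)$ is closed under Γ-convergence if and only if $G$ is compact or abelian.*

The *inf-convolution* of two functions on $G$ is $(F*F')(y)=\inf\{F(a)+F'(b):ab=y\}$. We call $V$ *infinitely divisible* if it is the Γ-limit of functions $F_{n1}*\dots*F_{nk_n}$, where $F_{ni}:G\to[0,\infty]$ and

$$\delta_n=\max_i\operatorname{diam}(\operatorname{dom}F_{ni})\to0.$$

No relation between $k_n$ and $\delta_n$ is required.

**Theorem 3** *Let $G$ be compact and $V\not\equiv\infty$. Then $V\in\mathcal V(G)$ if and only if $V$ is infinitely divisible.*

On $\mathbb R^N$ both properties single out the non-negative closed convex functions, by the theorems of Lyapunov and of Shapley–Folkman [13]. Theorem 3 is a non-commutative form of this fact.

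## 3 Preliminaries.

1. **Γ-convergence** [6]. On a locally compact separable metric space, Γ-convergence means Kuratowski convergence of epigraphs. Every sequence has a Γ-convergent subsequence, and passing to lower closures does not affect the limit. Let $\mathcal O$ be a countable base of relatively compact open sets. The following is a restatement of the definition.

**Proposition 1** *The functions $F_n$ Γ-converge to $\overline F$ if and only if, for all $O,O'\in\mathcal O$ with $\operatorname{cl}O'\subset O$,*

$$\limsup_n\ \inf_OF_n\le\inf_OF\le\liminf_n\ \inf_{O'}F_n. \tag{3}$$

2. **Operations on trajectories.** Let $L\in\mathcal L_\kappa$. A left translate $gx$ has the same control as $x$, so $I_L(gx)\le\kappa(|g|)I_L(x)$.

**Proposition 2** *Let $x_1,\dots,x_k$ be trajectories on consecutive intervals. Let $\delta$ be the sum of the distances from the end of $x_i$ to the beginning of $x_{i+1}$. Then there are $g_1=\mathbf 1,g_2,\dots,g_k$ with $|g_i|\le\delta$ such that the $g_ix_i$ form one trajectory. Its cost is at most $\kappa(\delta)\sum_i I_L(x_i)$.*

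PROOF. If the end of $x_i$ is $q_i$ times the beginning of $x_{i+1}$, put $g_{i+1}=g_iq_i$. ∎

**Proposition 3** *Let $x$ be a trajectory with control $u$ lying in a compact set $Q$, and let $Z$ be a measurable set of times. Let $y$ have the same initial point as $x$, the control $0$ on $Z$ and the control $u$ elsewhere. Then, with a constant $C$ depending only on $Q$ and $\kappa$,*

$$\sup_td(x(t),y(t))\le\delta:=C\int_Z|u|\,dt,\qquad I_L(y)\le\kappa(\delta)\Big(\int_{Z^c}L(t,x,u)\,dt+C\int_ZL(t,\mathbf 1,0)\,dt\Big).$$

PROOF. Write $y=qx$. The control of $q$ is $-\operatorname{Ad}(x)u$ on $Z$ and $0$ elsewhere. The integral of its norm is the $d$-length of the curve $q^{-1}$. This gives the first estimate, and the second follows from (2). ∎

In particular, if $L(\cdot,\mathbf 1,0)$ is summable, we may take $Z=\{|u|>R\}$. Then every trajectory is uniformly approximated by trajectories with bounded controls, with an arbitrarily small increase in cost.

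Next, let $z$ be a trajectory on $[0,1]$ with Borel control $\bar u$. Set

$$L^z(t,x,u)=L\big(t,\,xz(t),\,\operatorname{Ad}(z(t)^{-1})u+\bar u(t)\big). \tag{4}$$

Then $L^z\in\mathcal L_\kappa$ and $I_{L^z}(x)=I_L(xz)$. Hence $V_{L^z}(s,t;a,b)=V_L(s,t;az(s),bz(t))$, and $\mathcal V(G)$ is invariant under right translations.

3. **Test families.** Fix a countable dense set $A\subset G$ containing $\mathbf 1$. Let $w^k(\theta,x)$, $k\in\mathbb N$, be functions on $[0,1]\times G$, of class $C^1$ in $x$. Assume that $\theta\mapsto w^k(\theta,\cdot)$ is Lipschitz in the norm of $C^1(Q)$ for every compact $Q$. The countable set $\mathcal W$ of the functions

$$\kappa(|g|)^{-1}w^k(\theta,gx),\qquad k\in\mathbb N,\ g\in A, \tag{5}$$

will be called a *test family*.

The difference quotients of $w\in\mathcal W$ in $\theta$ are locally equi-Lipschitz in $x$. For $\theta$ outside a Borel null set they converge at every $x\in A$ for every $w$, and hence locally uniformly on $G$. For such $\theta$ put

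$$L_{\mathcal W}(\theta,x,u)=\sup_{w\in\mathcal W}\big(\partial_\theta w(\theta,x)+D_uw(\theta,x)\big)^+ .$$

For the other $\theta$ put $L_{\mathcal W}=0$.

**Proposition 4** *The Lagrangian $L_{\mathcal W}$ belongs to $\mathcal L_\kappa$, is lower semi-continuous in $(x,u)$ and is convex in $u$. For every trajectory $y$ with control $u$, the functions $w(\theta,y(\theta))$ are absolutely continuous and*

$$L_{\mathcal W}(\theta,y(\theta),u(\theta))=\sup_{w\in\mathcal W}\Big(\frac d{d\theta}w(\theta,y(\theta))\Big)^+\quad\text{a.e.} \tag{6}$$

PROOF. Each $\partial_\theta w+D_uw$ is Borel, continuous in $(x,u)$ and affine in $u$. By continuity the supremum is unchanged if $g$ in (5) runs through all of $G$. Then (2) follows from $\kappa(|gg'|)\le\kappa(|g|)\kappa(|g'|)$. Finally, each $w$ is locally Lipschitz, and the locally uniform convergence of the difference quotients justifies the chain rule. ∎

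4. **Free subgroups.** Given a test family, let $H_\theta$ be the identity component of the closed subgroup

$$\{h\in G:\ w^k(\theta,xh)=w^k(\theta,x)\ \text{ for all }k\text{ and }x\}, \tag{7}$$

and let $\mathfrak h_\theta$ be its Lie algebra.

**Proposition 5** *(a) For every $y\in G$, $\mathfrak h_\theta=\{u:D_uw(\theta,y)=0\text{ for all }w\in\mathcal W\}$.*

*(b) A connected set on which all $w(\theta,\cdot)$, $w\in\mathcal W$, are constant lies in one coset $yH_\theta$.*

*(c) The function $\theta\mapsto\dim\mathfrak h_\theta$ is upper semi-continuous. On every set where it is constant, $\mathfrak h_\theta$ depends continuously on $\theta$.*

PROOF. We have $u\in\mathfrak h_\theta$ if and only if all $D_uw^k(\theta,\cdot)$ vanish identically. As $Ay$ is dense, this gives (a). It also shows that the graph of $\theta\mapsto\mathfrak h_\theta$ is closed, which gives (c). If all $w(\theta,\cdot)$ agree at $y$ and $y'$, then $w^k(\theta,gy)=w^k(\theta,gy')$ for all $g\in G$. So $y^{-1}y'$ belongs to (7), and (b) follows. ∎

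A *generalized trajectory* on $[\alpha,\beta]$ is a pair $(C,E)$ with the following properties:

- $C\subset[\alpha,\beta]\times G$ is compact, and all its fibres $C_\theta$ are nonempty and connected;
- $E$ is a non-decreasing Lipschitz function on $[\alpha,\beta]$;
- for every $w\in\mathcal W$ there is a Lipschitz function $\xi_w$ such that $w(\theta,y)=\xi_w(\theta)$ on $C$ and $\xi_w'\le E'$ a.e.

## 4 Constructions of the clock and of the test family.

In this section ($\mathbf A_1$)–($\mathbf A_3$) are in force. Subsequences are not relabelled.

1. **The set $D$.** Put $m_n(t)=\int_0^tL_n(r,\mathbf 1,0)\,dr$. Let $\mathcal O$ be a countable base of relatively compact open subsets of $G\times G$, and set $\phi_n^O(s,t)=\inf_OV_n(s,t;\cdot,\cdot)$. A trajectory can be prolonged by resting at its ends. Hence, for $s'\le s<t\le t'$,

$$\phi_n^O(s',t')\le\phi_n^O(s,t)+C_O\big(m_n(s)-m_n(s')+m_n(t')-m_n(t)\big). \tag{8}$$

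Thus $\phi_n^O(r,\cdot)-C_Om_n$ and $\phi_n^O(\cdot,r)+C_Om_n$ are monotone. By Helly's theorem we may assume that $m_n\to m$ pointwise, and that $\phi_n^O(s,t)\to\phi^O(s,t)$ in $[0,\infty]$ whenever $s$ or $t$ is rational.

Let $D$ consist of the rational points of $[0,1]$ and of all discontinuity points of $m$, $\phi^O(r,\cdot)$ and $\phi^O(\cdot,r)$, for $O\in\mathcal O$ and rational $r$. This set is countable. We may therefore assume that $V_n(s,t;\cdot,\cdot)$ Γ-converges to some $V(s,t;\cdot,\cdot)$ for all $s<t$ in $D$.

2. **Model trajectories.** For all $s<t$ in $D$ choose a countable dense subset of $\{(a,b,c):V(s,t;a,b)<c\}$. List all the chosen data as $(s_j,t_j,a_j,b_j,c_j)$, $j\in\mathbb N$.

By ($\mathbf A_3$) and Proposition 3 there are integers $N_j\ge j$, compact sets $Q_j$, and trajectories $x_n^j:[s_j,t_j]\to Q_j$, $n\ge N_j$, with bounded controls, such that

$$x_n^j(s_j)\to a_j,\qquad x_n^j(t_j)\to b_j,\qquad I_n(x_n^j)\le c_j .$$

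Let $E_n^j(t)$ be the cost of $x_n^j$ on $[s_j,t]$. For each $n$ only finitely many $x_n^j$ are defined, so their controls have a common bound $R_n\ge1$. We call a trajectory *$n$-tame* if $|u|\le R_n$ a.e.

3. **Subsolutions.** A continuous function $v$ on $[0,1]\times G$ is an *$n$-subsolution* if

$$v(t',x(t'))-v(t,x(t))\le I_n(x)$$

for every $n$-tame trajectory $x$ on any interval $[t,t']$.

Choose a countable set $\Psi$ of pairs $(\psi,c)$, where $\psi:G\to[0,c]$ is smooth and equals $c$ outside a compact set. We require that for every $a\in G$, every neighborhood $U$ of $a$ and every rational $c>0$, some $(\psi,c)\in\Psi$ has $\psi=0$ near $a$ and $\psi=c$ outside $U$.

Let $s\in D$ and $(\psi,c)\in\Psi$, and put $K=\sup\{|D_u\psi(x)|:x\in G,\ |u|\le1\}$. Define

$$v_n(t,y)=\begin{cases}\min\{c,\ \psi(y)+KR_n(s-t)\},&t\le s,\\[2pt] \min\{c,\ \inf_x[\psi(x(s))+I_n(x)]\},&t\ge s,\end{cases}$$

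where $x$ runs through the $n$-tame trajectories on $[s,t]$ ending at $y$. Then $0\le v_n\le c$ and $v_n(s,\cdot)=\psi$.

This function is an $n$-subsolution. The inequality holds before $s$ by the choice of $K$, and after $s$ by concatenation. For $s\le t\le t'$ we have

$$v_n(t,gy)\le\kappa(|g|)v_n(t,y)+\operatorname{Lip}(\psi)|g|,$$

$$\inf_{|h|\le R_n(t'-t)}v_n(t,yh)\le v_n(t',y)\le v_n(t,y)+\kappa(|y|)\big(m_n(t')-m_n(t)\big),$$

and these estimates give continuity.

For $\varepsilon=1,\frac12,\frac13,\dots$ let $\eta_\varepsilon\ge0$ be smooth, supported in $\{|g|\le\varepsilon\}$, and of integral one for a right Haar measure. Number the data $(s,\psi,c,\varepsilon)$ by $k$, and set

$$w_n^k(t,x)=\frac1{\kappa(\varepsilon)}\int\eta_\varepsilon(g)v_n(t,gx)\,dg=\frac1{\kappa(\varepsilon)}\int\eta_\varepsilon(gx^{-1})v_n(t,g)\,dg. \tag{9}$$

By the first expression and (2), all the functions

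$$w_n(t,x)=\kappa(|g|)^{-1}w_n^k(t,gx),\qquad k\in\mathbb N,\ g\in A, \tag{10}$$

are $n$-subsolutions. By the second expression, for every $k$ and every compact $Q$ there are $C$ and $l\in\mathbb N$, independent of $n$, such that $\|w_n^k(t,\cdot)\|_{C^2(Q)}\le C$ and

$$\|w_n^k(t',\cdot)-w_n^k(t,\cdot)\|_{C^2(Q)}\le C\int_{|g|\le l}|v_n(t',g)-v_n(t,g)|\,dg. \tag{11}$$

4. **The clock.** Consider the following countable collection of sequences of functions of $t$:

- $t$ and $m_n(t)$;
- $\int_{|g|\le l}\big(\kappa(l)m_n(t)-v_n(t,g)\big)\,dg$, for every $l\in\mathbb N$ and every sequence $(v_n)$ above;
- $E_n^j(t)$ and $E_n^j(t)-w_n(t,x_n^j(t))$, for every $j$ and every sequence (10).

The functions of the last group are continued as constants outside $[s_j,t_j]$, and are taken to be zero for $n<N_j$.

All these functions are continuous and non-decreasing, by the subsolution property. Each sequence is uniformly bounded. Subtract the values at $t=0$, list the sequences as $(\gamma_n^i)$, $i=1,2,\dots$, and put $B_i=1+\sup_n\gamma_n^i(1)$. Define

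$$\sigma_n(t)=\frac{\sum_i2^{-i}B_i^{-1}\gamma_n^i(t)}{\sum_i2^{-i}B_i^{-1}\gamma_n^i(1)}.$$

This is an increasing homeomorphism of $[0,1]$, and $\gamma_n^i\circ\sigma_n^{-1}$ is Lipschitz with constant $2^iB_i$. By Helly's theorem we may assume that $\sigma_n\to\sigma$ pointwise. The limit is strictly increasing because the $\sigma_n^{-1}$ are equi-Lipschitz.

5. **Passage to the limit.** The integrand in the second group is non-decreasing in $t$ for each $g$. So the right side of (11) is at most a constant times $|\sigma_n(t')-\sigma_n(t)|$. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that:

- every $\gamma_n^i\circ\sigma_n^{-1}$ converges uniformly;
- every $w_n^k(\sigma_n^{-1}(\theta),x)$ converges to some $w^k(\theta,x)$, locally uniformly together with its first derivatives in $x$;
- for every $j$, the graphs of $x_n^j\circ\sigma_n^{-1}$ converge in the Hausdorff metric to a compact set $C^j$.

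The functions $w^k$ generate a test family $\mathcal W$. Denote by $M$ and $E^j$ the limits of $m_n\circ\sigma_n^{-1}$ and $E_n^j\circ\sigma_n^{-1}$.

**Proposition 6** *(a) $M\circ\sigma=m$, and $M-w(\cdot,\mathbf 1)$ is non-decreasing for all $w\in\mathcal W$.*

*(b) $H_{\sigma(s)}=\{\mathbf 1\}$ for all $s\in D$.*

*(c) For $s<t$ in $D$ and $a,b\in G$,*
$$\sup_{w\in\mathcal W}\big(w(\sigma(t),b)-w(\sigma(s),a)\big)^+\ge V(s,t;a,b).$$

*(d) $(C^j,E^j)$ is a generalized trajectory on $[\sigma(s_j),\sigma(t_j)]$. Its first fibre contains $a_j$, its last fibre contains $b_j$, and $0\le E^j\le c_j$.*

PROOF. (a) The equality follows from uniform convergence. The monotonicity is the limit of the subsolution inequality along $x\equiv\mathbf 1$.

(b) For $k$ corresponding to $(s,\psi,c,\varepsilon)$ we have

$$\kappa(\varepsilon)w^k(\sigma(s),x)=\int\eta_\varepsilon(g)\psi(gx)\,dg .$$

The right side tends to $\psi(x)$ as $\varepsilon\to0$, and the functions $\psi$ separate points.

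(c) Let $c$ be rational with $0<c<V(s,t;a,b)$. There are neighborhoods $U$ of $a$ and $U'$ of $b$ such that $V_n(s,t;\cdot,\cdot)\ge c$ on $U\times U'$ for large $n$. Take $(\psi,c)\in\Psi$ with $\psi=0$ near $a$ and $\psi=c$ outside $U$. Then $v_n(t,\cdot)=c$ on $U'$ for large $n$. For small $\varepsilon$ the corresponding $w^k$ therefore satisfies

$$w^k(\sigma(s),a)=0,\qquad w^k(\sigma(t),b)=c/\kappa(\varepsilon).$$

Now let $\varepsilon\to0$ and $c\uparrow V(s,t;a,b)$.

(d) For $w\in\mathcal W$, let $\xi_w$ be the uniform limit of the functions $w_n(t,x_n^j(t))$ composed with $\sigma_n^{-1}$. By the choice of the clock, $\xi_w$ is Lipschitz and $E^j-\xi_w$ is non-decreasing. Also $w=\xi_w$ on $C^j$, by uniform convergence.

Only the connectedness of the fibres remains. Suppose that two disjoint open sets cover $C_\theta^j$ and both meet it. By compactness they cover all fibres over some interval $[\theta-\delta,\theta+\delta]$. For large $n$, the part of the curve $x_n^j\circ\sigma_n^{-1}$ over this interval lies in their union and meets both sets. This is impossible for a continuous curve. ∎

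## 5 Proofs of the theorems.

1. **Proof of part (a) of Theorem 1.** A *broken trajectory* is a finite sequence of Lipschitz trajectories on consecutive, possibly degenerate, intervals, joined in the following way: at each junction time $\theta$, the end $y$ of one piece and the beginning $y'$ of the next satisfy $y'\in yH_\theta$. If $y'\ne y$ we speak of a *jump*. The cost of a broken trajectory is the sum of the $L_{\mathcal W}$-costs of its pieces.

**Lemma 1** *Let $\mathcal W$ be a test family with $L_{\mathcal W}(\cdot,\mathbf 1,0)$ summable, and let $(C,E)$ be a generalized trajectory on $[\alpha,\beta]$. Then for all $a\in C_\alpha$, $b\in C_\beta$ and $\varepsilon>0$ there is a broken trajectory on $[\alpha,\beta]$ that starts at $a$, ends within $\varepsilon$ of $b$, and costs at most $E(\beta)-E(\alpha)+\varepsilon$.*

The proof is postponed to Section 6. By (6) and Proposition 6(a), $L_{\mathcal W}(\cdot,\mathbf 1,0)\le M'$ a.e., so the lemma applies. For every $j$ and every $\varepsilon=1,\frac12,\dots$ choose such a broken trajectory for $(C^j,E^j)$, $a_j$ and $b_j$. Let $\Theta$ be the countable set of all their jump times. By Proposition 6(b) it does not meet $\sigma(D)$.

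We now stop the clock at the points of $\Theta$. Let $\pi:[0,1]\to[0,1]$ be a non-decreasing Lipschitz surjection such that $\pi^{-1}(\theta)$ is a nondegenerate interval exactly when $\theta\in\Theta$. For instance, take the quantile function of a probability measure made of a positive multiple of Lebesgue measure and atoms at the points of $\Theta$. The functions $w(\pi(\theta),x)$, $w\in\mathcal W$, form a test family $\widehat{\mathcal W}$. Set

$$L=L_{\widehat{\mathcal W}},\qquad\tau(t)=\min\pi^{-1}(\sigma(t)).$$

Then $\tau$ is strictly increasing, fixes $0$ and $1$, and satisfies $\pi\circ\tau=\sigma$. By Proposition 4, $L$ has the required form.

*Step 1: $s,t\in D$.* Integrating (6) and using Proposition 6(c), we get

$$V_L(\tau(s),\tau(t);\cdot,\cdot)\ge V(s,t;\cdot,\cdot).$$

The right side is lower semi-continuous, so the same holds for $\overline V_L$.

For the opposite inequality, let $y$ be one of the chosen broken trajectories, and let $E_y(\theta)$ be its cost up to time $\theta$. Jumps do not change the value of $w(\theta,\cdot)$. Hence $\zeta_w(\theta)=w(\theta,y(\theta))$ is well defined and Lipschitz, and $E_y-\zeta_w$ is non-decreasing by (6).

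Define a Lipschitz trajectory $\hat y$ on $[\tau(s_j),\tau(t_j)]$ as follows. If $y$ jumps at $\theta$, then on $\pi^{-1}(\theta)$ the curve $\hat y$ runs along a smooth arc that joins the two ends of the jump inside their coset of $H_\theta$. Elsewhere $\hat y=y\circ\pi$. Then

$$w(\pi(\theta),\hat y(\theta))=\zeta_w(\pi(\theta))\qquad\text{for all }w\in\mathcal W.$$

By (6), the Lagrangian $L$ along $\hat y$ is at most $(E_y\circ\pi)'$ a.e. Thus $I_L(\hat y)\le c_j+\varepsilon$. Letting $\varepsilon\to0$ gives

$$\overline V_L(\tau(s_j),\tau(t_j);a_j,b_j)\le c_j.$$

The chosen triples are dense in the epigraph of $V(s,t;\cdot,\cdot)$. This proves (a) for $s,t\in D$.

*Step 2: one of $s,t$ is rational.* By (6) and Proposition 6(a),

$$\int_{\tau(s)}^{\tau(t)}L(\theta,\mathbf 1,0)\,d\theta\le m(t)-m(s)\qquad\text{for all }s<t.$$

So $\phi_L^O(s,t)=\inf_OV_L(\tau(s),\tau(t);\cdot,\cdot)$ satisfies (8) with $m$ in place of $m_n$.

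Let $r$ be rational, $t>r$, $t\notin D$, and $\operatorname{cl}O'\subset O$. By Step 1 and (3),

$$\phi^O(r,t')\le\phi_L^O(r,t')\le\phi^{O'}(r,t')$$

for all rational $t'>r$. The two outer functions and $m$ are continuous at $t$. Let $t'\downarrow t$ in the first inequality and $t'\uparrow t$ in the second, and use (8) for $\phi_L^O$. Both inequalities follow for $t'=t$, and Proposition 1 gives (a) on $[r,t]$. Intervals $[s,r]$ are treated symmetrically.

*Step 3: arbitrary $s<t$.* Choose a rational $r\in(s,t)$. Given a trajectory of the limit problem on $[\tau(s),\tau(t)]$, take recovery sequences for the end points of its two parts, and glue them by Proposition 2. This shows that the upper Γ-limit of $V_n(s,t;\cdot,\cdot)$ is at most $V_L(\tau(s),\tau(t);\cdot,\cdot)$, and hence at most its closure.

Conversely, suppose that $(a_n,b_n)\to(a,b)$ and $V_n(s,t;a_n,b_n)\to c<\infty$ along a subsequence. By ($\mathbf A_3$) there are $\varepsilon$-optimal trajectories whose values at $r$ have a cluster point $q$. By Step 2 and Proposition 2,

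$$c+\varepsilon\ge\overline V_L(\tau(s),\tau(r);a,q)+\overline V_L(\tau(r),\tau(t);q,b)\ge\overline V_L(\tau(s),\tau(t);a,b).$$

This completes the proof of (a).

2. **Proof of parts (b) and (c) of Theorem 1.** Let finite sets $T_k=\{0=t_0<\dots<t_l=1\}$ increase to $T$, and put

$$J_k=\sum_{i=1}^l\overline V_L\big(\tau(t_{i-1}),\tau(t_i);\xi(t_{i-1}),\xi(t_i)\big).$$

Clearly $J_k\le J(\xi)$. By Proposition 2 there is a trajectory $y_k$ of cost at most $J_k+1/k$ such that $y_k\circ\tau$ is within $1/k$ of $\xi$ on $T_k$. Hence $J(\xi)=\sup_kJ_k$.

If $x_n\to\xi$ on $T$, then (a) gives $\liminf I_n(x_n)\ge J_k$ for every $k$. This is (b).

By (a) and Proposition 2, for every $k$ there are trajectories $x_{kn}$ that converge to $\xi$ on $T_k$ and satisfy $\limsup_nI_n(x_{kn})\le J_k$. A diagonal sequence $x_{k(n),n}$, with $k(n)\to\infty$ slowly enough, proves (c).

3. **Proof of part (a) of Theorem 2.** Let $L_n\in\mathcal L_\kappa$. We may assume that $V_n(0,1;\cdot,\cdot)$ Γ-converges to some $V$. If $V\equiv\infty$, take $L\equiv\infty$.

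Otherwise there are trajectories $z_n$ of bounded cost with $z_n(0)\to a_0$ and $z_n(1)\to b_0$. The Lagrangians $L_n^{z_n}$ satisfy ($\mathbf A_1$)–($\mathbf A_3$). Theorem 1 gives $L\in\mathcal L_\kappa$ with

$$V(aa_0,bb_0)=\overline V_L(0,1;a,b).$$

Then $V=\overline V_{L^z}(0,1;\cdot,\cdot)$ for any smooth trajectory $z$ from $a_0^{-1}$ to $b_0^{-1}$.

Since $V_f(0,1;a,b)=V_f(a^{-1}b)$, the case $\kappa\equiv1$ shows that $\mathcal V(G)$ is closed when $G$ is compact.

4. **Proof of part (b) of Theorem 2: abelian groups.** We first prove the following claim.

*In a connected abelian Lie group $B$, let $S$ be the Kuratowski limit of sets $\exp K_n$, with $K_n$ convex. Then $S=\operatorname{cl}\exp K$ for some convex $K$.*

We use induction on $\dim B$. Write $B=\mathbb T^k\times\mathbb R^l$. We may assume that $S\neq\emptyset$ and, after translations, that $0\in K_n$.

Suppose first that for each compact $Q$ the sets $K_n\cap\exp^{-1}Q$ are uniformly bounded for large $n$. Then $S=\exp K$, where $K$ is the limit of a subsequence of $(K_n)$.

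Otherwise, along a subsequence, there are $b_n\in K_n$ with $\exp b_n$ bounded, $|b_n|\to\infty$ and $b_n/|b_n|\to v$. The vector $v$ is tangent to $\mathbb T^k$. Let $y\in S$, say $y=\lim\exp c_n$ with $c_n\in K_n$. By Dirichlet's approximation theorem there are integers $1\le q_n\le|b_n|^{1/4}$ such that the numbers $\lambda_n=q_n|b_n|^{-1/2}$ satisfy

$$\exp(\lambda_nc_n)\to\mathbf 1 .$$

The theorem is needed only for the torus component, since the $\mathbb R^l$-component of $c_n$ is bounded and $\lambda_n\to0$.

For $\rho>0$ and large $n$ we have $\rho/|b_n|\le\lambda_n$, so

$$(1-\lambda_n)c_n+\rho\,b_n/|b_n|\in K_n.$$

Hence $ye^{\rho v}\in S$. Thus $S$ is invariant under the nontrivial torus $B'=\operatorname{cl}\{e^{\rho v}:\rho\ge0\}$. The projection onto $B/B'$ is proper, so it preserves Kuratowski limits. Applying the induction hypothesis in $B/B'$ and taking preimages proves the claim.

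Now let $G$ be abelian, and let $\overline V_{f_n}$ Γ-converge to $V$. We have $x(1)=\exp\int_0^1u\,dt$. By Lyapunov's convexity theorem, the strict epigraph of $V_{f_n}$ is therefore the exponential of a convex subset of $\mathfrak g\times\mathbb R$. The claim, with $B=G\times\mathbb R$, gives a closed convex set $K$ with $\operatorname{epi}V=\operatorname{cl}\exp K$. The function $f(u)=\inf\{c:(u,c)\in K\}$ is non-negative, closed and convex. By Jensen's inequality, $V=\overline V_f$.

5. **Proof of part (b) of Theorem 2: the other groups.** Let $G$ be neither compact nor abelian. We begin with a necessary condition for membership in $\mathcal V(G)$.

Suppose that $V=\overline V_f\not\equiv\infty$ and that $\operatorname{dom}V$ lies in an embedded submanifold $\Sigma$. Take a trajectory $z$ of finite cost from $\mathbf 1$ to some point $b$. Let $x$ be any trajectory from $\mathbf 1$ of finite $f^z$-cost, with control $u$. If we replace $u$ by zero outside $[t,t']$, the cost stays finite. Hence $x(t)^{-1}x(t')b\in\Sigma$. It follows that

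$$x(t)b\in\Sigma\ \text{ for all }t,\qquad u(t)\in\mathfrak s:=T_{\mathbf 1}(\Sigma b^{-1})\ \text{ a.e.} \tag{12}$$

The sequences below have the form

$$V_n(y)=\inf\Big\{\sum_i\lambda_is_i:\ y=e^{s_1X_1}\cdots e^{s_kX_k},\ s_i\in\Delta_i\Big\},$$

with vectors $X_i\ne0$ depending on $n$ and closed intervals $\Delta_i$ on which $\lambda_is\ge0$. Such a function equals $V_f$, where on the $i$-th of $k$ equal time intervals $f(t,ksX_i)=k\lambda_is$ for $s\in\Delta_i$, and $f=\infty$ otherwise.

*Case 1: there are $X,Y\in\mathfrak g$ with $Z=[Y,X]\ne0$ and $[Y,Z]=0$.*

Since $\operatorname{Ad}(e^{rY})X=X+rZ$, the map $r\mapsto e^{rY}$ is a proper embedding. If $Z\notin\mathbb RY$, put $W=Z$. Otherwise rescale $X$ so that $[X,Y]=Y$, and put $W=X$. In both cases $\operatorname{span}(W,Y)$ is a subalgebra in which $\mathbb RY$ is an ideal. For small $\delta\in(0,1)$,

$$\Sigma=\{e^{\zeta W}e^{rY}:\ |\zeta|<2\delta,\ r\in\mathbb R\}$$

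is an embedded surface with coordinates $(\zeta,r)$, being the preimage of a short arc in $G/e^{\mathbb RY}$.

We construct a Γ-limit $V$ such that $V(e^{\zeta W}e^{rY})=\varphi(\zeta)$ on $\Sigma$ and $V=\infty$ off $\Sigma$. Here $\varphi$ will be continuous and strictly concave on a nondegenerate compact interval, and infinite outside it.

If $W=Z$, minimize $s+s'$ over the representations

$$y=e^{nsY}e^{s'X/n}e^{s''Y}=e^{s'X/n+ss'Z}\,e^{(ns+s'')Y},\qquad s,s'\in[0,\delta],\ s''\in\mathbb R.$$

The Γ-limit has the stated form, with $\varphi(\zeta)=2\sqrt\zeta$ on $[0,\delta^2]$.

If $W=X$, put $\varphi(\zeta)=\log\frac2{1+e^{-\zeta}}$ on $[0,\delta]$, and minimize $s'$ over the representations

$$y=e^{s(X-nY)}e^{s'(X+nY)},\qquad|s|\le1,\quad0\le s'\le\varphi(\delta).$$

This product equals $e^{nY}e^{sX}e^{-2nY}e^{s'X}e^{nY}=e^{\zeta X}e^{rY}$, where

$$\zeta=s+s',\qquad r=n\big(e^{-\zeta}-2e^{-s'}+1\big).$$

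If $y$ stays bounded, so does $r$, and in the limit $\zeta\in[0,\delta]$ and $s'=\varphi(\zeta)$. Conversely, given $\zeta\in[0,\delta]$ and $r$, a recovery sequence is obtained from $s'=\varphi(\zeta)$ and $e^{-\zeta_n}=e^{-\zeta}+r/n$. So the Γ-limit again has the stated form.

Suppose that $V=\overline V_f$. In (12) we have $\mathfrak s=\operatorname{span}(W,Y)$. Let $\chi(u)$ be the $W$-coordinate of $u\in\mathfrak s$. Since $[\mathfrak s,\mathfrak s]\subset\mathbb RY$, the $\zeta$-coordinate of $x(t)b$ has derivative $\chi(u(t))$. By Lyapunov's theorem, the set of the pairs

$$\big(\zeta(x(1)b),\,I_{f^z}(x)\big)=\Big(\zeta(b)+\int_0^1\chi(u)\,dt,\ \int_0^1f^z(t,u)\,dt\Big),$$

taken over all controls of finite cost, is convex. It lies in $\operatorname{epi}\varphi$, and its closure contains the graph of $\varphi$. So $\varphi$ is convex, a contradiction.

*Case 2: $(\operatorname{ad}Y)^2X=0$ always implies $[Y,X]=0$.*

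Then every ad-nilpotent element is central. Let $\mathfrak r$ be the radical of $\mathfrak g$. The elements of $[\mathfrak g,\mathfrak r]$ are ad-nilpotent, hence central. So $(\operatorname{ad}Y)^2=0$ for $Y\in\mathfrak r$, and $\mathfrak r$ is central. A Levi factor has no nonzero ad-nilpotent element, so it is a compact Lie algebra. By Weyl's theorem it generates a compact subgroup. As $G$ is not compact, the identity component of its center is not compact. Hence there is a central $Y$ for which $r\mapsto e^{rY}$ is a proper embedding.

Choose $X,X'$ with $[X,X']\ne0$, and put $\gamma(s)=e^{sX}e^{sX'}$. The vector $\gamma'(0)=X+X'$ is not central. So $\Sigma=\{\gamma(s)e^{rY}:|s|<2\delta,\ r\in\mathbb R\}$ is an embedded surface for small $\delta$. Let $V_n$ be the indicator function of the set of the products

$$e^{s(X+nY)}e^{s'(X'-nY)}=e^{sX}e^{s'X'}e^{n(s-s')Y},\qquad|s|,|s'|\le\delta .$$

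The Γ-limit $V$ is the indicator function of $\{\gamma(s)e^{rY}:|s|\le\delta,\ r\in\mathbb R\}$.

Suppose that $V=\overline V_f$. The plane $\mathfrak s$ in (12) contains the central vector $Y$, so it is an abelian subalgebra. Therefore $(\operatorname{dom}V)b^{-1}$ lies in the closed abelian subgroup $\operatorname{cl}\exp\mathfrak s$. The Lie algebra of this subgroup contains

$$\gamma'(s)\gamma(s)^{-1}=X+\operatorname{Ad}(e^{sX})X',\qquad |s|<\delta.$$

Hence it contains $X+X'$ and $[X,X']=[X+X',X']$. It follows that $(\operatorname{ad}(X+X'))^2X'=0$, although $[X+X',X']\neq0$. This contradicts the assumption of Case 2, and Theorem 2 is proved.

6. **Proof of Theorem 3.** We may take $d$ bi-invariant and the Haar measure of mass one. Both properties of $V$ are invariant under right translations.

Let $V=\overline V_f$. By (4) we may assume that $f(\cdot,0)$ is summable. Let $f_n=f$ for $|u|\le n$ and $f_n=\infty$ otherwise. By Proposition 3, $V_{f_n}$ Γ-converges to $V$. Now $V_{f_n}$ is the inf-convolution of the value functions on $n^2$ equal subintervals, and their domains have diameter at most $2/n$. So $V$ is infinitely divisible.

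Conversely, let $F_n=F_{n1}*\dots*F_{nk_n}$ Γ-converge to $V$. We may replace the factors by their lower closures. Choose points $a_{ni}$ such that $\sum_iF_{ni}(a_{ni})$ is bounded and the products $a_{n1}\cdots a_{nk_n}$ converge. Put $b_{ni}=a_{n1}\cdots a_{ni}$ and $b_{n0}=\mathbf 1$, and replace $F_{ni}(x)$ by $F_{ni}(b_{n,i-1}^{-1}xb_{ni})$. This changes $V$ by a right translation. So we may assume that

$$\sum_iF_{ni}(\mathbf 1)\le K$$

for a constant $K$. Then every $\operatorname{dom}F_{ni}$ lies in $\{e^u:|u|\le\delta_n\}$.

On the time interval $[0,k_n]$, which can be rescaled to $[0,1]$, define

$$f_n(t,u)=F_{ni}(e^u)\quad\text{for }i-1\le t<i,\ |u|\le\delta_n,$$

and $f_n=\infty$ otherwise. Clearly $V_{f_n}\le F_n$. It suffices to show that the lower Γ-limit of $V_{f_n}$ is at least $V$, for then Theorem 2 gives $V\in\mathcal V(G)$.

Let $0<c<V(y)$ and $\varepsilon>0$. Choose $\rho>0$ such that $F_n\ge c$ on the ball $B(y,3\rho)$ for large $n$. Let $\psi=0$ on the closed ball $B(\mathbf 1,\rho)$ and $\psi=c$ elsewhere. By the Peter–Weyl theorem there is a smooth probability density $\eta$ whose translates span a finite-dimensional space and whose mass outside $B(\mathbf 1,\rho)$ is at most $\varepsilon$. To obtain it, square and normalize a real matrix coefficient that approximates a bump function. Omitting the index $n$, set

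$$v_i=\min\{c,\ \psi*F_1*\dots*F_i\},\qquad w_i(x)=\int\eta(g)v_i(gx)\,dg,\qquad0\le i\le k.$$

Then $0\le w_i\le c$, $w_0(\mathbf 1)\le\varepsilon c$, and $w_k\ge(1-\varepsilon)c$ on $B(y,\rho)$.

All $w_i$ lie in one finite-dimensional space $\mathcal P$ of smooth functions, which depends only on $\eta$ and is invariant under right translations. On $\mathcal P$, right translation by $e^u$ is the operator $R_u=\exp D_u$. Below, $\|\cdot\|$ is the maximum norm and the constants $C$ depend only on $\mathcal P$.

Put $\beta_i=\int(w_i-w_{i-1})\,dx$ and $\mu_i=F_i(\mathbf 1)+|\beta_i|$. Since $\beta_i\le F_i(\mathbf 1)$ and $\sum\beta_i\ge-c$, we have $\sum\mu_i\le3K+c$.

Let $|u|\le\delta_n$ and $\lambda=F_i(e^u)<\infty$. The function $R_uw_i-w_{i-1}$ is at most $\lambda$ and has mean $\beta_i$. So its $L^1$-norm is at most $2\lambda+|\beta_i|$. All norms on $\mathcal P$ are equivalent. Applying this also with $u=0$, we get

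$$\|w_i-w_{i-1}\|\le C\mu_i,\qquad\|R_uw_i-w_i\|\le C(\lambda+\mu_i).$$

For large $n$ we have $\|D_u\|\le C\delta_n$ and $D_u=(\mathrm{Id}+O(\delta_n))(R_u-\mathrm{Id})$ on $\mathcal P$. Therefore

$$\|D_uw_i-(R_uw_i-w_i)\|+\|D_u(w_i-w_{i-1})\|\le C\delta_n(\lambda+\mu_i).$$

Let $w(t,x)$ interpolate the $w_i$ linearly in $t$. For $i-1<t<i$ the last estimate gives

$$\partial_tw+D_uw\le(1+C\delta_n)f_n(t,u)+C\delta_n\mu_i .$$

Integrating along trajectories from $\mathbf 1$ to $y'\in B(y,\rho)$, we obtain

$$(1-2\varepsilon)c\le(1+C\delta_n)V_{f_n}(y')+C\delta_n(3K+c).$$

It remains to let $n\to\infty$, then $\varepsilon\to0$, and then $c\uparrow V(y)$.

## 6 Proof of Lemma 1.

By Proposition 5(b), $\Lambda_\theta=C_\theta H_\theta$ is a single coset of $H_\theta$. On it $w(\theta,\cdot)=\xi_w(\theta)$ for all $w\in\mathcal W$.

Call an interval $[s,t]\subset[\alpha,\beta]$ *good* if for all $a\in\Lambda_s$, $b\in\Lambda_t$ and $\varepsilon>0$, some broken trajectory on $[s,t]$ starts at $a$, ends within $\varepsilon$ of $b$, and costs at most $E(t)-E(s)+\varepsilon$. It is enough to check this for one pair $a,b$, because jumps can be added at both ends and $d$ is right-invariant. Degenerate intervals are good. We must show that $[\alpha,\beta]$ is good.

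1. Left translations preserve broken trajectories, so Proposition 2 applies to them. Consequently *the union of two adjacent good intervals is good*.

2. *If all compact subintervals of $(s,t)$ are good, then $[s,t]$ is good.*

Indeed, since $C$ is compact, there are $s_i\downarrow s$, $t_i\uparrow t$ and points $a_i\in C_{s_i}$, $b_i\in C_{t_i}$ converging to some $a\in C_s$, $b\in C_t$. Rest at $a$ on $[s,s_i]$, and rest at $b$ on $[t_i,t]$. On $[s_i,t_i]$ use a broken trajectory for $a_i$, $b_i$ and $\varepsilon=1/i$. The costs of resting and the mismatches at $s_i$ and $t_i$ tend to zero, so Proposition 2 gives the assertion.

3. We prove by induction on $p$ that *every compact interval $\Delta\subset[\alpha,\beta]$ on which $\dim H_\theta\le p$ is good*. For $p=-1$ there is nothing to prove, and $p=\dim G$ gives the lemma.

Assume the assertion for $p-1$. By Proposition 5(c) the set

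$$K=\{\theta\in\Delta:\dim H_\theta=p\}$$

is closed. By the induction hypothesis and item 2, every compact subinterval of $\Delta$ whose interior misses $K$ is good. By item 1 and compactness, it therefore suffices to prove that every $\theta_0\in K$ has a neighborhood in $\Delta$ all of whose compact subintervals are good. Fix $\theta_0\in K$ and $y_0\in C_{\theta_0}$.

4. We first show that

$$d(y_0,\Lambda_\theta)\to0\qquad\text{as }\theta\to\theta_0,\ \theta\in K. \tag{13}$$

Let $\theta_i\to\theta_0$ in $K$, and let $y_i\in C_{\theta_i}$. Along a subsequence $y_i\to y\in C_{\theta_0}$. As $H_{\theta_0}$ is connected, $y_0=ye^{u_1}\cdots e^{u_l}$ with $u_1,\dots,u_l\in\mathfrak h_{\theta_0}$. By Proposition 5(c) there are $u_{ki}\in\mathfrak h_{\theta_i}$ converging to $u_k$. The points $y_ie^{u_{1i}}\cdots e^{u_{li}}$ belong to $\Lambda_{\theta_i}$ and converge to $y_0$. This proves (13).

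5. *There are a compact interval $\Delta_0$, which is a neighborhood of $\theta_0$ in $\Delta$, and a Lipschitz curve $z:\Delta_0\to G$ such that $z(\theta)\in\Lambda_\theta$ for all $\theta\in K\cap\Delta_0$.*

Let $q=\dim G-p$. By Proposition 5(a) there are $w_1,\dots,w_q\in\mathcal W$ whose differentials in $x$ at $(\theta_0,y_0)$ are independent. Choose a smooth $\mathbb R^p$-valued map $\chi$ with $\chi(y_0)=0$ such that

$$\Phi_\theta=\big(w_1(\theta,\cdot),\dots,w_q(\theta,\cdot),\chi\big)$$

is a chart near $y_0$ for $\theta=\theta_0$. Put $\xi=(\xi_{w_1},\dots,\xi_{w_q})$.

The maps $\Phi_\theta$ are Lipschitz in $\theta$ in the $C^1$-norm. By the inverse function theorem there are an open neighborhood $U$ of $y_0$ and an open cube $B$ centered at $(\xi(\theta_0),0)$ with the following property. For $\theta$ near $\theta_0$, $\Phi_\theta$ maps $U$ diffeomorphically onto a set containing $B$, and the inverse maps are equi-Lipschitz. Hence

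$$z(\theta)=\Phi_\theta^{-1}(\xi(\theta),0)$$

is defined and Lipschitz near $\theta_0$. It belongs to the connected $p$-dimensional manifold

$$S_\theta=\Phi_\theta^{-1}\big(B\cap(\{\xi(\theta)\}\times\mathbb R^p)\big).$$

Let $\theta\in K$ be close to $\theta_0$. The coset $\Lambda_\theta$ is a closed $p$-dimensional submanifold of $G$, and $w_i(\theta,\cdot)=\xi_{w_i}(\theta)$ on it. So its intersection with the open set $\Phi_\theta^{-1}(B)$ equals $\Lambda_\theta\cap S_\theta$. This set is closed in $S_\theta$. It is open in $S_\theta$ because the dimensions agree, and it is nonempty by (13). Hence it is all of $S_\theta$, and $z(\theta)\in\Lambda_\theta$.

6. Let $u$ be the control of $z$; it is bounded. For every $w\in\mathcal W$, the Lipschitz functions $w(\theta,z(\theta))$ and $\xi_w(\theta)$ coincide on $K\cap\Delta_0$. So their derivatives coincide almost everywhere on this set. Since $\xi_w'\le E'$ and $E'\ge0$, formula (6) gives

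$$L_{\mathcal W}(\theta,z(\theta),u(\theta))\le E'(\theta)\qquad\text{a.e. on }K\cap\Delta_0. \tag{14}$$

7. Let $[s,t]\subset\Delta_0$. In proving that it is good we may assume that $s,t\in K$, by items 1 and 3. Let $(s_i,t_i)$, $i=1,2,\dots$, be the components of $[s,t]\setminus K$, and let $Z_l$ be the union of those with $i>l$. Then $\operatorname{meas}Z_l\to0$; if there are finitely many components, $Z_l$ is eventually empty. Fix $l$ and $\varepsilon>0$.

Each $[s_i,t_i]$ is good. For $i\le l$ take a broken trajectory on it that starts at $z(s_i)$, ends within $2^{-i}\varepsilon$ of $z(t_i)$, and costs at most $E(t_i)-E(s_i)+2^{-i}\varepsilon$.

After the first $l$ components are removed, finitely many closed intervals remain. On each of them take the trajectory that starts on $z$, has the control $u$ on $K$, and has the control $0$ on $Z_l$.

By Proposition 3, the mismatches between consecutive pieces and the final distance from $z(t)$ add up to at most

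$$\delta=c\operatorname{meas}Z_l+\varepsilon,$$

with a constant $c$ independent of $l$ and $\varepsilon$. By Proposition 3 and (14), the costs of all the pieces add up to at most

$$\kappa(\delta)\Big(E(t)-E(s)+\varepsilon+c\int_{Z_l}L_{\mathcal W}(\theta,\mathbf 1,0)\,d\theta\Big).$$

Proposition 2 joins the pieces into a broken trajectory that starts at $z(s)\in\Lambda_s$ and ends within $\delta$ of $z(t)\in\Lambda_t$. This multiplies the cost by at most $\kappa(\delta)$. Letting $l\to\infty$ and $\varepsilon\to0$, we see that $[s,t]$ is good. This completes the induction and the proof of the lemma. ∎
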